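\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\tr{\mbox{tr}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\aor{a_{\rm or}}
\def\adir{a_{\rm dir}}

\title{Smoothing tensor fields along their own fibers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anisotropic smoothers of diffusion tensor fields average along fibers
that must themselves be read off the noisy field. We determine how
much can be gained in this way. For fields with smoothness $\alpha$
overall and $\beta\ge\alpha$ along their own fibers, we find the
minimax exponent in every dimension, under additive and Rician noise.
If $\alpha\ge\beta/(1+\beta)$, a smoother that is repeatedly steered by
its own output matches an oracle who knows the fibers. Below this
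threshold no estimator does, and a polynomial time greedy method
attains the optimal exponent. For $\beta\le1$ we also find the minimax
exponent for the fiber direction in dimension three and, under additive
noise, in dimension two. Below the threshold it is strictly better than
that of the tensor. In dimension three the reason is a rigidity
property: a rough direction field has to be arranged in nearly flat
sheets.
\end{abstract}

\section{Introduction}

In diffusion tensor imaging, the leading eigenvector of the tensor
points along the local white matter fiber, and the tensor usually
changes more slowly along a fiber than across it. One would therefore
like to average over long, thin neighborhoods that follow the fibers.
The difficulty is that the fibers are determined by the field being
estimated, and a thin neighborhood that is slightly misaligned soon
leaves its fiber.

Carmichael, Chen, Paul and Peng (2010) address this in two stages. They
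compute an isotropic pilot estimate and use it to orient a second,
anisotropic kernel. Their simulations show a gain in anisotropic
regions, while their theory concerns the means of tensors and the fit
at a single voxel. Similar steering is used by Tabelow \textit{et al.}
(2008) and, in image processing, by Weickert (1999) and Takeda
\textit{et al.} (2007). This raises three questions. Can a field that
steers its own smoothing be estimated as well as if its fibers were
known? How many stages does that take? How well can one estimate the
fiber direction, which is the input to tractography?

To our knowledge these questions have not been answered. Koltchinskii
\textit{et al.} (2007) and Wong \textit{et al.} (2016) give asymptotic
theory for fibers and directions, but do not exploit extra smoothness
along the fibers. Anisotropic rates along known axes are classical
(see Kerkyacharian \textit{et al.}, 2001). Unknown geometry has been
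treated for edges in planar images (Dossal \textit{et al.}, 2011) and
for functions of the projection onto a manifold (Wu and Maggioni,
2026). The closest result is that of Juditsky, Lepski and Tsybakov
(2009) on composite functions $f\circ G$, which are constant on the
level surfaces of a smooth scalar function $G$. In our problem no
smooth map labels the fibers. Each fiber is smooth, but neighboring
fibers may shear past one another, merge or branch.

We assume H\"older smoothness $\alpha$ overall and $\beta\ge\alpha$
along the fibers. The answers change at $\alpha=\beta/(1+\beta)$. For
three-dimensional fields with $\beta=1$, so that the fibers have bounded
curvature, the errors are $n^{-1/\varrho}$ up to logarithmic factors,
with $\varrho$ as follows.
\begin{center}
\begin{tabular}{l|cc}
\hline
 & $1/2\le\alpha\le1$ & $\alpha<1/2$\\
\hline
Isotropic smoothing & $2+3/\alpha$ & $2+3/\alpha$\\
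Tensor, fibers known & $3+2/\alpha$ & $3+2/\alpha$\\
Tensor, minimax & $3+2/\alpha$ & $2+5/(2\alpha)$\\
Fiber direction, minimax & $3+2/\alpha$ & $3+2/\alpha$\\
\hline
\end{tabular}
\end{center}
The last entry has a geometric cause. Two fibers with different
directions cannot meet. We show that this forces the level sets of the
direction field to be nearly planar, on a scale much larger than
H\"older continuity would suggest.

Section \ref{sec:model} gives the model and the minimax rates for the
tensor field. Section \ref{sec:steer} analyzes steered smoothing.
Section \ref{sec:greedy} gives an estimator for fields that are too
rough to steer. Section \ref{sec:dir} treats the fiber direction. The
proofs are collected in the appendix.

\section{Tensor Fields that are Smooth along Their Fibers}\label{sec:model}

\subsection{The tensor field}

Let $d\ge2$ and $m=d-1$, and write $x=(t,y)\in\R\times\R^m$. Fields are
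$1$-periodic in each coordinate of $y$ and are observed on
$\Omega=[0,1]\times(\R/\mathbb{Z})^m$. We write $|\cdot|$ for the
Euclidean or Frobenius norm and $\|\cdot\|_p$ for the norm of
$L^p(\Omega)$. The seminorm $[f]_s$ is the maximum of the sup-norms of
the derivatives of orders $1,\ldots,\lceil s\rceil-1$ and of the
$(s-\lceil s\rceil+1)$-H\"older constants of those of order
$\lceil s\rceil-1$.

Fix $\kappa\ge4$. Let $\mathcal{P}$ be the set of symmetric $d\times d$
matrices with eigenvalues in $[1/\kappa,\kappa]$. The Euclidean,
log-Euclidean and affine-invariant distances are equivalent on
$\mathcal{P}$, so any of them may serve as the loss below. Let
$\mathcal{K}\subset\mathcal{P}$ consist of the tensors whose two largest
eigenvalues differ by at least $1/\kappa$ and whose leading eigenvector
is proportional to $(1,u)$ with $|u|\le\kappa$. Thus we consider a
region without crossings, in which the fibers are graphs over the first
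coordinate. The {\it slope} $u=U(D)$ is a smooth function of $D$ near
$\mathcal{K}$. We fix a smooth, compactly supported extension of $U$.

For a field $D$ with values in $\mathcal{K}$, put $u=U\circ D$. A
{\it fiber} is a $C^1$ curve $\gamma:\R\to\R^m$ with
$\gamma'(t)=u(t,\gamma(t))$. Fix $0<\alpha\le\beta$ and $L\ge2$. A fiber
is {\it regular} if $[D(\cdot,\gamma(\cdot))]_\beta\le L$. The class
$\mathcal{F}$ consists of the fields with the following properties.
\begin{itemize}
\item[(A1)] $[D]_\alpha\le L$.
\item[(A2)] Every point lies on a regular fiber.
\item[(A3)] There is a probability measure $\mu$ on the regular fibers
under which, for each $t\in[0,1]$, the point $\gamma(t)$ modulo
$\mathbb{Z}^m$ has a density between $1/L$ and $L$.
\end{itemize}
Condition (A3) says that the fibers fill the tissue with bounded
density. It is needed only in Section \ref{sec:greedy}. For $\alpha<1$
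the fiber through a point need not be unique.

\subsection{Noise models}

The locations $X_1,\ldots,X_n$ are independent and uniform on $\Omega$.
The noise is independent across locations, and its level $\sigma>0$ is
fixed and known.

Under {\it additive noise} we observe $Z_i=D(X_i)+\sigma\varepsilon_i$,
where $\varepsilon_i$ is symmetric with independent standard normal
entries on and above the diagonal. We then put $\Psi(D)=D$.

Under {\it Rician noise} we observe
\[
S_{ib}=\bigl|S_0\exp(-b^TD(X_i)b)\,(1,0)^T+\sigma\varepsilon_{ib}\bigr|,
\qquad b\in\mathcal{B},
\]
with independent $\varepsilon_{ib}\sim N(0,I_2)$ and known $S_0>0$. Here
$\mathcal{B}$ is a finite set of unit vectors such that the $bb^T$ span
the symmetric matrices. We put $Z_i=(S_{ib}^2-2\sigma^2)_b$ and
$\Psi(D)=(S_0^2e^{-2b^TDb})_b$.

Both models have the following properties.
\begin{itemize}
\item[(i)] $\E(Z_i|X_i)=f(X_i)$ with $f=\Psi\circ D$, and the errors are
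uniformly sub-exponential.
\item[(ii)] There is a Lipschitz map $\chi$ into $\mathcal{P}$ with
$\chi(\Psi(D))=D$ on $\mathcal{P}$. Under additive noise it is the
projection onto $\mathcal{P}$. Under Rician noise we clip each coordinate
to $[S_0^2e^{-2\kappa},S_0^2]$, apply log-linear regression, and project.
\item[(iii)] The Kullback--Leibler divergence between the laws of one
observation at tensors $D,D'\in\mathcal{P}$ is at most $C|D-D'|^2$. Under
Rician noise this holds because $S_{ib}$ is a function of a Gaussian
vector.
\end{itemize}
Throughout, $n$ is large, and the positive constants $c,C$ depend only
on $d,\alpha,\beta,L,\kappa$, the noise model and any fixed tuning
constants.

\subsection{Minimax rates}

Define
\[
\beta_*=\min\{\beta,\alpha(1+\beta)\},\qquad
\frac1a=2+\frac m\alpha+\frac1{\beta_*},\qquad
\frac1{\aor}=2+\frac m\alpha+\frac1\beta .
\]
We call $\alpha\ge\beta/(1+\beta)$ the {\it steerable regime}, and
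$\alpha<\beta/(1+\beta)$ the {\it rough regime}. We have $a=\aor$ in the
first and $a<\aor$ in the second.

\begin{theorem}\label{thm:minimax}
Under either noise model, for all $d\ge2$ and $0<\alpha\le\beta$,
\[
c\,n^{-a}\le\inf_{\widehat D}\sup_{D\in\mathcal{F}}
\E\|\widehat D-D\|_2\le C\Bigl(\frac{\log^2n}{n}\Bigr)^{a}.
\]
In the steerable regime, moreover,
\[
\inf_{\widehat D}\sup_{D\in\mathcal{F}}\E\|\widehat D-D\|_\infty
\asymp\Bigl(\frac{\log n}{n}\Bigr)^{\aor}.
\]
\end{theorem}

\begin{remark}\rm
If $\beta>\alpha$, then $a$ exceeds the isotropic exponent
$\alpha/(2\alpha+d)$. An oracle who knows the regular fibers attains the
exponent $\aor$ in both regimes (see the end of the proof of Lemma
\ref{lem:pass}). In the rough regime, not knowing the fibers therefore
costs a power of $n$. For $d=2$ the rough exponent coincides with that
of Juditsky \textit{et al.} (2009) for outer smoothness $\alpha$ and
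inner smoothness $1+\beta$.
\end{remark}

\section{Analysis of Steered Smoothing}\label{sec:steer}

One {\it pass} of the smoother takes a bounded pilot slope field
$\widehat u$, a fresh batch of $\nu\le n$ observations, a length $\ell$
and a width $h$. At each point $x_0=(t_0,y_0)$ of the grid of mesh $1/n$
in $\Omega$ it does the following.
\begin{itemize}
\item[(i)] Choose an interval $I\subset[0,1]$ of length $\ell$ containing
$t_0$.
\item[(ii)] From each $x=(t,y)$ with $t\in I$, follow $\widehat u$ to time
$t_0$ by $n$ equal Euler steps. Call the endpoint $y_0+z(x)$, and let
$N=\{x:t\in I,\ |z(x)|\le h\}$.
\item[(iii)] Regress the $Z_i$ with $X_i\in N$ by least squares on the
monomials $((t-t_0)/\ell)^j(z/h)^k$ with $j<\beta$ and $|k|<\alpha$. Let
$\widehat D(x_0)$ be the image of the intercept under $\chi$, or the
identity matrix if the fit is not unique.
\end{itemize}
Extend $\widehat D$ to $\Omega$ by the nearest grid point. The new pilot
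is $U\circ\widehat D$. For $\beta\le1$, step (iii) is a plain average over
a tube. Averaging along streamlines goes back to Cabral and Leedom
(1993). Stretching the window as the pilot improves is the structural
adaptation idea of Hristache \textit{et al.} (2001).

Put $\bar\alpha=\min\{\alpha,1\}$ and $A=2+m/\alpha+1/\bar\alpha$.

\begin{lemma}\label{lem:pass}
Assume (A1) and (A2). There are $c_0\in(0,1)$ and $C_0\ge1$ with the
following property. Suppose that $\|\widehat u-u\|_\infty\le\eta$, that
$\delta\le\min\{c_0,\eta\}$, and that
\[
h=\delta^{1/\alpha},\qquad
\ell\le\min\{\delta^{1/\beta},\,c_0\delta^{1/\bar\alpha}/\eta\},\qquad
\nu\ell h^m\delta^2\ge\log n .
\]
Then, with probability at least $1-n^{-2}$, both $\widehat D$ and the new
pilot have sup-norm error at most $C_0\delta$.
\end{lemma}

For $K$ passes we use disjoint batches of sizes
$\nu_k=\lfloor2^{k-K-1}n\rfloor$, starting from $\widehat u=0$ and
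$\eta_0=\kappa$. Pass $k$ uses $\eta=\eta_{k-1}$, $\delta=\delta_k$ and the
largest $\ell$ allowed by Lemma \ref{lem:pass}, where
\begin{equation}\label{eq:schedule}
\delta_k=\max\Bigl\{\Bigl(\frac{\log n}{\nu_k}\Bigr)^{\aor},
\Bigl(\frac{\eta_{k-1}\log n}{c_0\nu_k}\Bigr)^{1/A}\Bigr\},\qquad
\eta_k=C_0\delta_k .
\end{equation}

\begin{theorem}\label{thm:steer}
Assume (A1) and (A2), and let $1\le K\le\lceil\log\log n\rceil$. Under
either noise model, with probability at least $1-Kn^{-2}$ and also in
expectation,
\[
\|\widehat D_K-D\|_\infty\le C\Bigl(\frac{\log n}{n}\Bigr)^{a_K},
\qquad a_K=\min\Bigl\{\aor,\ \frac{1-A^{-K}}{A-1}\Bigr\},
\]
where $C$ does not depend on $K$. The rate $(\log n/n)^{\aor}$ is reached
after a fixed number of passes if $\alpha>\beta/(1+\beta)$, and after
$\lceil\log\log n\rceil$ passes if $\alpha=\beta/(1+\beta)$.
\end{theorem}

\begin{remark}\rm
Two passes suffice when $1/\bar\alpha-1/\beta\le A/(A+1)$. For $d=3$ and
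$\beta=1$ this covers $0.54\le\alpha\le1$. This supports the two-stage
design of Carmichael \textit{et al.} (2010), although our second pass
smooths raw data and theirs smooths the pilot.
\end{remark}

\begin{remark}\rm
In the rough regime, $a_K$ increases only to $\alpha/(\alpha+d)<a$. The
optimal tubes, used in the next section, have aperture
$h/\ell\approx n^{-\beta/(2\beta_*+1+m(1+\beta))}$. Construction (a) in the
appendix shows that no estimator of the direction has worst-case error
of smaller order than $n^{-\beta/(2\beta+1+m(1+\beta))}$, which is larger by
a power of $n$. So the direction cannot be estimated to within the
aperture of these tubes.
\end{remark}

\section{Smoothing in the Rough Regime}\label{sec:greedy}

We now select tubes by how well they fit the data. Tubes around nearby
fibers can cross at angles much larger than their aperture, so we do
not attempt a partition. We let later tubes overwrite earlier ones.

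Fix an integer $r\ge1$. A {\it patch} is a pair $(T,P)$ with
\[
T=\{(t,y)\in\Omega:\ t\in I,\ \mbox{dist}(y,p(t))\le2h\}.
\]
Here $I$ is a dyadic interval, $h$ is a power of $2$, and
$|I|,h\in[1/n,1]$. The functions $p$ and $P$ are vector-valued polynomials
in $t$ of degree at most $r$, with coefficients in
$n^{-2}\mathbb{Z}\cap[-n,n]$. The values of $P$ are projected onto the ball
of radius $\max_{\mathcal{P}}|\Psi|$. To {\it apply} the patch to a function
$g$ is to replace $g$ by $P$ on $T$.

Start from $g_0=0$. At each step apply the patch that most reduces
$\sum_i|Z_i-g(X_i)|^2$. Stop when the best reduction is less than
$\lambda\log n$, or after $n$ steps, and return $\widehat D=\chi\circ g$.
For fixed $d$ and $r$ this takes time polynomial in $n$. The fit is a
decision list (Rivest, 1987). Its analysis combines the fractional
covering argument of Lov\'asz (1975) with the kind of complexity bound
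used for greedy regression by Barron \textit{et al.} (2008).

\begin{theorem}\label{thm:greedy}
Let $\lambda$ be a large enough constant, depending only on $d,r,\kappa$
and the noise model. For all $0<\alpha\le1$, $\alpha\le\beta\le r$ and
$L\ge2$,
\[
\sup_{D\in\mathcal{F}}\E\|\widehat D-D\|_2\le C(\log^2n/n)^{a}.
\]
The bound remains true if (A1) is weakened to
$\|D(\cdot,\cdot+z)-D\|_2\le L|z|^\alpha$ for $z\in\R^m$.
\end{theorem}

The estimator does not use $\alpha$, $\beta$ or $L$. The weaker condition
allows jumps across the walls of a fiber bundle.

\section{Estimation of the Fiber Direction}\label{sec:dir}

In the steerable regime the lower bounds of Theorem \ref{thm:minimax} are
proved for $u$, so the direction has the same minimax exponent as the
tensor. In the rough regime it is strictly easier to estimate. We
measure its error by $\|\widehat u-u\|_1$, which for bounded slopes is
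equivalent to the mean angular error.

\begin{theorem}\label{thm:dir}
Let $\beta\le1$ and $\alpha<\beta/(1+\beta)$. Let either $d=3$, with either
noise model, or $d=2$, with additive noise. Put
\[
\frac1{\adir}=\begin{cases}
3+\dfrac1\alpha+\dfrac2{\alpha(1+\beta)}, & d=3,\\[2ex]
3+\dfrac2\beta, & d=2.
\end{cases}
\]
Then $\adir>a$, and
\[
c\,n^{-\adir}\le\inf_{\widehat u}\sup_{D\in\mathcal{F}}
\E\|\widehat u-u\|_1\le C\Bigl(\frac{\log n}{n}\Bigr)^{\adir}.
\]
The upper bounds do not need (A3). For $d=2$ the upper bound holds in the
sup-norm, over all measurable fields that satisfy (A2) alone.
\end{theorem}

In the plane, then, no assumption across the fibers is needed. Fibers
that cannot cross at an angle make $u$ H\"older continuous, an effect
known for continuous solutions of balance laws (Dafermos, 2006). In
space, fibers can pass above and below each other, and continuity does
not improve. The following result takes its place.

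\begin{proposition}\label{prop:sheets}
Let $d=3$, $\beta\le1$ and $\alpha<\beta/(1+\beta)$. For small $\delta$, the
slope fields of all $D$ satisfying (A1) and (A2) are within
$L^1(\Omega)$-distance $C\delta$ of a finite set $\mathcal{N}$ with
\[
\log|\mathcal{N}|\le C\,\delta^{-(1+1/\alpha+2/\beta_*)}\log(1/\delta).
\]
\end{proposition}

\begin{remark}\rm
Let $h=\delta^{1/\alpha}$ and $\ell=\delta^{1/\beta_*}$. At accuracy $\delta$,
the eigenvalues can carry one free parameter per box of size
$\ell\times h\times h$. The direction carries only one per box of size
$\ell\times\delta\ell\times h$, and $\delta\ell\gg h$ exactly in the rough
regime. The proof shows that each transition of a component of $u$
occurs across a sheet that contains lines in an interval of directions,
and that such a sheet is nearly planar. This resembles the planiness of
Kakeya sets (Katz \textit{et al.}, 2000), but the argument here is
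topological.
\end{remark}

\begin{remark}\rm
The direction estimator for $d=3$ searches over $\mathcal{N}$ and does not
run in polynomial time. We have not determined the exact logarithmic
factors in the rough regime, nor the direction exponent in that regime
when $d\ge4$ or $\beta>1$.
\end{remark}

\section*{Appendix}

Composition with a smooth map preserves H\"older bounds on compact sets.
Hence $[f]_\alpha,[u]_\alpha\le C$ under (A1), and
$[f(\cdot,\gamma(\cdot))]_\beta,[\gamma']_\beta\le C$ for every regular
fiber. The upper bounds in Theorem \ref{thm:minimax} follow from Theorem
\ref{thm:steer} in the steerable regime and from Theorem \ref{thm:greedy}
in the rough regime.

\subsection*{Steered smoothing}

\subsubsection*{Proof of Lemma \ref{lem:pass}}

The hypotheses give $\delta^{2+m/\alpha}\ge1/n$, so
$n^{-\bar\alpha}\le\delta\le\eta$. Each Euler polygon $\widehat\gamma$
therefore satisfies
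\begin{equation}\label{eq:euler}
|\widehat\gamma'(s)-u(s,\widehat\gamma(s))|\le\eta+Cn^{-\bar\alpha}\le C\eta .
\end{equation}
Fix $x_0$. For small $c_0$ the set $N\subset\R^d$ has diameter less than
$1$, and we identify it with a subset of $\Omega$. Let $V(x)$ be the
vector of regressors. We claim that
\begin{equation}\label{eq:local}
|N|\le C\ell h^m,\qquad
\int_NVV^Tdx\succeq c\,\ell h^m\,\mbox{Id},\qquad
\sup_{x\in N}|f(x)-P(t,z(x))|\le C\delta
\end{equation}
for some polynomial $P$ in the span of the regressors.

Suppose that $\alpha\le1$. Let $\gamma_0$ be a regular fiber through $x_0$,
let $\widehat\gamma$ be the polygon from $x=(t,y)$, and put
$e=\widehat\gamma-\gamma_0$. Then $e(t)=y-\gamma_0(t)$ and $e(t_0)=z(x)$. As
long as $|e|\le2h$, (\ref{eq:euler}) gives
$|e'|\le C(\eta+h^\alpha)\le C\eta$. If $|e|\le h$ at either end, then $e$
varies by at most $C\ell\eta\le Cc_0h\le h/2$. Hence, for $t\in I$,
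\[
\{|y-\gamma_0(t)|\le h/2\}\subset N\subset\{|y-\gamma_0(t)|\le2h\}.
\]
The regressors depend only on $t$, so the first two claims follow. The
third holds for the Taylor polynomial of $f(t,\gamma_0(t))$, whose error
on $N$ is at most $C(h^\alpha+\ell^\beta)$.

Suppose that $\alpha>1$. There is a unique fiber $\gamma_\zeta$ with
$\gamma_\zeta(t_0)=y_0+\zeta$, and it is regular. By the standard regularity
of flows, the maps $\zeta\mapsto\gamma_\zeta(t)$ are diffeomorphisms with
bounded $[\cdot]_\alpha$ and with Jacobians between $c$ and $C$. Let
$\zeta(x)$ label the fiber through $x$. By (\ref{eq:euler}) and Gronwall's
inequality,
\[
|z(x)-\zeta(x)|\le C\ell\eta\le Cc_0\delta\le Cc_0h .
\]
Thus $\{|\zeta|\le h/2\}\subset N\subset\{|\zeta|\le2h\}$, and replacing $z$
by $\zeta$ changes $V$ by $O(c_0)$. This gives the first two claims. The
function $F(t,\zeta)=f(t,\gamma_\zeta(t))$ has $[F(\cdot,\zeta)]_\beta\le C$ and
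$[F(t,\cdot)]_\alpha\le C$. Let $\Pi_t$ and $\Pi_\zeta$ be the $L^2$
projections onto polynomials of degree $<\beta$ on $I$ and of degree
$<\alpha$ on $\{|\zeta|\le2h\}$. Both are bounded in the sup-norm. For
$P=\Pi_t\Pi_\zeta F$,
\[
|F-P|\le|F-\Pi_tF|+|\Pi_t(F-\Pi_\zeta F)|\le C(\ell^\beta+h^\alpha).
\]
Since $F$ is Lipschitz in $\zeta$, we have $f(x)=F(t,z(x))+O(\delta)$. This
proves (\ref{eq:local}).

The batch is independent of $N$, and $\nu\ell h^m\ge c_0^{-2}\log n$. By
Bernstein's inequality, outside an event of probability $n^{-d-3}$, the
set $N$ contains at most $C\nu\ell h^m$ design points and the empirical
Gram matrix is at least $c\nu\ell h^m\,\mbox{Id}$. The intercept is then
$\sum_iw_iZ_i$ with $|w_i|\le C/(\nu\ell h^m)$ and $\sum_i|w_i|\le C$. These
weights reproduce $P(t_0,0)=f(x_0)+O(\delta)$, so the bias is $O(\delta)$.
Bernstein's inequality, conditionally on the design, bounds the noise
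term by $C\{\log n/(\nu\ell h^m)\}^{1/2}\le C\delta$ outside another event of
probability $n^{-d-3}$. Take a union bound over the grid. Extension from
the grid costs $Cn^{-\bar\alpha}\le C\delta$, and $\chi$ and $U$ are Lipschitz.
This proves the lemma.

If $\alpha\le1$ and $\gamma_0$ is known, one can take
$N=\{t\in I,\ |y-\gamma_0(t)|\le h\}$ and $\ell=\delta^{1/\beta}$. Then
(\ref{eq:local}) holds with no pilot, which gives the oracle rate
$(\log n/n)^{\aor}$ in the rough regime as well.

\subsubsection*{Proof of Theorem \ref{thm:steer}}

The value $\delta_k$ in (\ref{eq:schedule}) solves
$\nu_k\ell h^m\delta^2=\log n$. For large $n$ we have $\delta_1\le c_0$ and
$\eta_1\le\eta_0$. By induction $\delta_k$ is nonincreasing, so
$\delta_k\le\eta_{k-1}$. Lemma \ref{lem:pass} thus applies to each pass,
conditionally on the success of the earlier ones.

Put $\epsilon=\log n/n$, so that $\log n/\nu_k\le2^{K-k+2}\epsilon$. Define
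$a_k$ as in the theorem, with $a_0=0$. Then
$a_k\le\min\{\aor,(1+a_{k-1})/A\}$. Induction in (\ref{eq:schedule}) gives
$\delta_k\le e^{s_k}\epsilon^{a_k}$, where $s_0=0$ and
$s_k=s_{k-1}/A+C(K-k+1)$. Hence $s_K\le C\sum_{j\ge0}(j+1)A^{-j}\le C$. The
bound in expectation follows because the loss is bounded.

Finally, $\aor\le1/(A-1)$ is equivalent to $\alpha\ge\beta/(1+\beta)$, and
likewise for the strict inequalities. If $K\ge\log\log n$, then
$\epsilon^{-A^{-K}}\le e$, because $A\ge3$.

\subsection*{The greedy estimator}

\subsubsection*{Proof of Theorem \ref{thm:greedy}}

Let $\delta=(\log^2n/n)^a$. Choose powers of two $h\asymp\delta^{1/\alpha}$ and
$\ell\asymp\delta^{1/\beta_*}$ with $\ell^{1+\beta}/h$ smaller than a suitable
constant. This is possible since $\beta_*\le\alpha(1+\beta)$. Put
$v=\ell h^m$, so that $nv\delta^2\asymp\log^2n$.

Draw a dyadic interval $I$ of length $\ell$ uniformly, and draw $\gamma$
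from $\mu$. Let $p$ and $P$ be the rounded Taylor polynomials on $I$ of
$\gamma$ and of $f(\cdot,\gamma(\cdot))$. On $I$ we have $|p-\gamma|\le h$ and
$|P-f(\cdot,\gamma(\cdot))|\le C\delta$. Let $\pi$ be the law of the resulting
patch. Its tube lies between the tubes of radii $h$ and $3h$ about
$\gamma$. By (A3),
\[
W(x):=v^{-1}\pi\{T\ni x\}\in[c,C],
\]
and
\begin{equation}\label{eq:patcherr}
v^{-1}\!\int\!\!\int_T|P-f|^2dx\,d\pi\le
Ch^{-m}\!\int_{|z|\le3h}\|f(\cdot,\cdot+z)-f\|_2^2\,dz+C\delta^2\le C\delta^2 .
\end{equation}

Put $r_i(g)=|Z_i-g(X_i)|^2-|Z_i-f(X_i)|^2$ and $R(g)=\sum_ir_i(g)$. For a
fixed bounded $g$, the variable $r_i(g)$ has mean $\|g-f\|_2^2$, and its
$j$-th absolute moment is at most $j!\,C^j\|g-f\|_2^2$ for $j\ge2$. At most
$n^{Ck}$ functions can be built from $k$ patches. By Bernstein's
inequality and a union bound, with probability $1-O(1/n)$, every such
$g$, for every $k$, satisfies
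\begin{align}
\bigl|R(g)-n\|g-f\|_2^2\bigr|&\le\tfrac12n\|g-f\|_2^2+C_1(k+1)\log n,
\label{eq:unif}\\
\textstyle\sum_iW(X_i)r_i(g)&\ge cn\|g-f\|_2^2-C(k+1)\log n .\nonumber
\end{align}
Here $C_1$ depends only on $d,r,\kappa$ and the noise model. We take
$\lambda\ge C_1$.

The variable $v^{-1}\int1_T(X_i)r_i(P)\,d\pi$ equals
$e(X_i)-2\langle Z_i-f(X_i),\bar e(X_i)\rangle$, where
$e=v^{-1}\int1_T|P-f|^2d\pi$ is bounded and
$\bar e=v^{-1}\int1_T(P-f)\,d\pi$ satisfies $|\bar e|^2\le Ce$. By
(\ref{eq:patcherr}) and Bernstein's inequality, the sum of these variables
is at most $Cn\delta^2$ with probability $1-O(1/n)$. We work on the
intersection of these events.

Applying $(T,P)$ to $g$ reduces $R$ by $\sum_i1_T(X_i)\{r_i(g)-r_i(P)\}$. The
best reduction is at least the $\pi$-average of this quantity. After $k$
steps it is therefore at least
\[
c_2v\,\bigl\{R(g_k)-C(k+1)\log n-Cn\delta^2\bigr\}
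\]
for a constant $c_2>0$. Let $k_0=\lceil\log n/(c_2v)\rceil$. Then
$k_0\log n\asymp n\delta^2$ and $k_0<n$. For $k\le k_0$ the best reduction is
at least $c_2v\{R(g_k)-C_2n\delta^2\}$.

Let $k$ be the final step. If $k\le k_0$, the stopping rule gives
$R(g_k)\le C_2n\delta^2+\lambda\log n/(c_2v)\le Cn\delta^2$. If $k>k_0$, then
$R(g_0)\le Cn$ gives
\[
R(g_{k_0})\le C_2n\delta^2+Cn(1-c_2v)^{k_0}\le Cn\delta^2,
\]
and $R(g_k)\le R(g_{k_0})-(k-k_0)\lambda\log n$. In both cases
$R(g_k)+k\lambda\log n\le Cn\delta^2$. Now (\ref{eq:unif}) gives
$\|g_k-f\|_2\le C\delta$. The theorem follows, since $\chi$ is Lipschitz and
the loss is bounded.

\subsection*{The fiber direction}

\subsubsection*{Proof of Proposition \ref{prop:sheets}}

We may assume that $1/\delta$ is an integer. For $x=(t,y)$ let
$\Lambda_x(s)=(s,y+(s-t)u(x))$. This line is within $C|s-t|^{1+\beta}$ of a
regular fiber through $x$. Hence
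$|u(\Lambda_x(s))-u(x)|\le C|s-t|^{\beta_*}$ for $|s-t|\le1$. We can therefore
choose $\ell\asymp\delta^{1/\beta_*}$, with $1/\ell$ an integer, and
$h\asymp\delta^{1/\alpha}$ so that
\begin{align}
|u(\Lambda_x(s))-u(x)|&\le\delta\qquad\mbox{if }|s-t|\le\ell,\label{eq:L}\\
|u(x)-u(x')|&\le\delta\qquad\mbox{if }|x-x'|\le h.\label{eq:H}
\end{align}
Write $y=(\xi,\zeta)$. We call $q=(t,\xi)$ the base point of $x$ and
$\zeta\in\R$ its height. We approximate $u_1$. The argument for $u_2$ is the
same with $\xi$ and $\zeta$ exchanged.

Fix a level $\tau$ and a center $(t_0,\xi_0)$, and put
\[
\psi=\frac{u_1-\tau}{\delta},\qquad
Q=\Bigl\{|t-t_0|\le\frac\ell{20},\
|\xi-\xi_0-\tau(t-t_0)|\le\frac{\delta\ell}{20}\Bigr\}.
\]
Let $Q'$ be $Q$ shrunk by a factor $2$ about its center. Let $B(\tau,Q)$ be
the volume of $\{|\psi|<14\}$ in $Q\times[0,1)$. In Steps 1 to 5 all points
lie in $Q\times\R$. The aim is to approximate the indicator of
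$\{u_1>\tau\}$ over $Q'$, using few planes, with error $O(B(\tau,Q))$.

\medskip\noindent{\it Step 1: an order.}
Call $x,x'$ {\it comparable} if $|\psi(x)-\psi(x')|>2$ and one of them, say
$x'$, has $|\psi|\le14$. The projections of $\Lambda_x$ and $\Lambda_{x'}$ to the
base plane then cross at a unique time $s$. By the definition of $Q$,
\[
|s-t|\le\frac{\delta\ell/10+14\,\delta\ell/10}{2\delta}=\frac{3\ell}4,
\qquad |s-t'|\le\ell .
\]
At that time the two lines have different heights, since otherwise
(\ref{eq:L}) would give $|u_1(x)-u_1(x')|\le2\delta$. Let $o(x,x')=\pm1$ be the
sign of the height of $\Lambda_x$ minus that of $\Lambda_{x'}$. It is continuous
on the set of comparable pairs. It equals the sign of $\zeta-\zeta'$ if the
base points coincide. It does so also if $|\zeta-\zeta'|\ge1$, because
$2\kappa\ell<1$. Continuity has two consequences.
\begin{itemize}
\item[(O1)] If $S,S'$ are connected and all pairs in $S\times S'$ are
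comparable, then the same one of them lies above the other on every
vertical line that meets both.
\item[(O2)] If $S\subset\{|\psi|\le k\}$ is connected and $k\le14$, then
$|\psi|\le k+2$ on every vertical segment with endpoints in $S$.
\end{itemize}
For (O2), apply (O1) with $S'$ a single point of the segment.

\medskip\noindent{\it Step 2: sheets.}
Let $x=(q,\zeta)$ have $|\psi(x)|\le14$. We claim that $x$ lies in a connected
set that projects onto $Q$, has heights in $[\zeta-1,\zeta+1]$, and satisfies
$|\psi-\psi(x)|\le2$. We call this set a {\it sheet} through $x$.

We use the following case of a theorem of Browder (1960). If a continuous
function on a closed rectangle is positive on the top side and negative
on the bottom side, then its zero set contains a compact connected set
meeting the left and right sides.

Given $q'\in Q\setminus\{q\}$, consider on the rectangle
$[q,q']\times[\zeta-1,\zeta+1]$ the function
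\[
H(x')=o(x',x)\,\bigl(|\psi(x')-\psi(x)|-2\bigr)_+ ,
\]
taken to be $0$ when $x'$ is not comparable with $x$. It is continuous. For
$\epsilon>0$, the function $H(x')+\epsilon(\zeta'-\zeta)$ is positive on the top
side and negative on the bottom side. Over $q$ it vanishes only at $x$.
Its zero set therefore contains a compact connected set that joins $x$ to
the side over $q'$. A subsequential Hausdorff limit of these sets, as
$\epsilon\to0$, is connected, joins $x$ to that side, and lies in $\{H=0\}$.
The union of these limits over $q'$ is the required sheet.

\medskip\noindent{\it Step 3: transition layers.}
Consider the vertical line over the center of $Q$. Suppose that
$\psi>-12$ on it. Then $\psi>-14$ on $Q\times\R$, since otherwise some point
would have $\psi=-14$, and its sheet would meet the central line. So the
constant $1$ equals the indicator of $\{u_1>\tau\}$ outside $\{|\psi|<14\}$.
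Likewise the constant $0$ does if $\psi<12$ on the central line.

In the remaining case, call a closed interval of the central line a
{\it crossing} if $\psi$ takes the values $-12$ and $12$ at its ends and
$|\psi|<12$ inside. The crossings form a periodic sequence $J_i$,
$i\in\mathbb{Z}$, in increasing order of height, with $J_{i+k}=J_i+1$ for some
even $k$. They alternate in direction. Index them so that $\psi$ goes from
$-12$ up to $12$ for even $i$, and so that $J_0,\ldots,J_{k-1}\subset[0,3]$.

In each $J_i$ choose, periodically in $i$, a subinterval $J_i'$ on which
$|\psi|\le3$ and whose ends have the values $-3$ and $3$. Let $S_i$ be the
union of $J_i'$ and of sheets through its two ends. It is connected and
lies in $\{|\psi|\le5\}$. Let $\Sigma_i$ be the connected component of
$\{|\psi|\le7\}$ that contains $S_i$. Let $I_i(q)$ be the convex hull of the
heights of the points of $\Sigma_i$ over $q$. We prove three facts.

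(a) {\it The $I_i(q)$ are disjoint compact intervals, increasing in $i$, on
which $|\psi|\le9$.} A sheet through the upper end of $J_i$ has $|\psi|\ge10$.
By (O1), checked on the central line, it lies above $\Sigma_i$ and below
$\Sigma_{i+1}$. Since it projects onto $Q$, it separates $I_i(q)$ from
$I_{i+1}(q)$ for every $q$. This also shows that the closed sets $\Sigma_i$
are compact, with heights bounded by an absolute constant for $0\le i<k$.
The bound $|\psi|\le9$ is (O2).

(b) {\it Between $I_i(q)$ and $I_{i+1}(q)$ we have $\psi>-14$ for even $i$, and
$\psi<14$ for odd $i$.} Let $i$ be even. The gap contains a point of the
separating sheet, where $\psi\ge10$. If the claim failed, the gap would also
contain a point with $\psi=-14$. By (O1), a sheet through this point lies
above $\Sigma_i$ and below $\Sigma_{i+1}$. It meets the central line between
$J_i'$ and $J_{i+1}'$, at a point with $\psi\le-12$. This is impossible, since
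$J_i$ and $J_{i+1}$ are consecutive crossings. Odd $i$ is symmetric.

(c) {\it We have $|I_i(q)|\ge h$. On every chord of $Q$ with slope
$d\xi/dt\in[\tau-\delta,\tau+\delta]$ there is an affine function whose value at
each $q$ lies in $I_i(q)$.} Over any $q$, the two sheets in $S_i$ provide
points with $\psi\ge1$ and $\psi\le-1$. By (\ref{eq:H}) they are more than $h$
apart. By (O2) the segment between them lies in $\{|\psi|\le7\}$, hence in
$\Sigma_i$. On this segment $u_1$ takes every value in $[\tau-\delta,\tau+\delta]$.
Given a chord through $q$, choose $x$ on the segment so that $u_1(x)$ is the
slope of the chord. By (\ref{eq:L}), the part of $\Lambda_x$ over the chord has
$|\psi|\le2$, so it lies in $\Sigma_i$. Its height is the required affine
function.

\medskip\noindent{\it Step 4: the layers are nearly planar.}
Let $g_i(q)=\min I_i(q)$ and $\rho_i(q)=|I_i(q)|$. These functions are bounded
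and measurable because $\Sigma_i$ is compact. We claim that some affine
function $P_i$ satisfies
\begin{equation}\label{eq:flat}
\int_{Q'}|g_i-P_i|\le C\int_Q\rho_i .
\end{equation}
An affine change of the base coordinates makes $Q=[-1,1]^2$ and turns the
slopes in (c) into $[-1,1]$. Fix a smooth probability density $\vartheta$ with
compact support in $\{z:|z_2|<z_1<1/4\}$. For $q\in Q'$ put
\[
G(q)=\int\{2g_i(q+z)-g_i(q+2z)\}\vartheta(z)\,dz=\int g_i(q+z)\Gamma(z)\,dz,
\]
where $\Gamma(z)=2\vartheta(z)-\vartheta(z/2)/4$. By (c), for $z$ in the support of
$\vartheta$,
\[
|g_i(q)-2g_i(q+z)+g_i(q+2z)|\le\rho_i(q)+2\rho_i(q+z)+\rho_i(q+2z).
\]
Hence $\int_{Q'}|g_i-G|\le4\int_Q\rho_i$.

Next let $e$ be one of $(1,-1)$, $(1,0)$, $(1,1)$. We have
$\partial_e^2G(q)=\int g_i(q+z)\,\partial_e^2\Gamma(z)\,dz$. On each line parallel to
$e$, the function $\partial_e^2\Gamma$ is orthogonal to affine functions, so we may
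subtract from $g_i$ the affine function given by (c). This yields
$|\partial_e^2G|\le C\int_Q\rho_i$ on $Q'$. These three derivatives determine the
Hessian of $G$. The first order Taylor polynomial of $G$ at the center
therefore satisfies (\ref{eq:flat}).

For $0\le i<k$ the coefficients of $P_i$ in the normalized coordinates are
bounded by $C$. Since $\rho_i\ge h$, we may round them to multiples of $h$ and
keep (\ref{eq:flat}). Define the other $P_i$ by $P_{i+k}=P_i+1$.

\medskip\noindent{\it Step 5: one level.}
By (a) and (b), the function
$\sum_{i\ \rm even}(1\{\zeta>g_i(q)\}-1\{\zeta>g_{i+1}(q)\})$ equals
$1\{u_1>\tau\}$ outside $\{|\psi|<14\}$. Let $F_{\tau,Q}$ be the same locally finite
sum with $P_i$ in place of $g_i$. By (a) and periodicity,
$\sum_{0\le i<k}\int_Q\rho_i\le B(\tau,Q)$. With (\ref{eq:flat}) and (c), this gives
\begin{equation}\label{eq:level}
\int_{Q'\times[0,1)}\bigl|F_{\tau,Q}-1\{u_1>\tau\}\bigr|\le CB(\tau,Q),
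\qquad k\le\frac{CB(\tau,Q)}{\delta\ell^2h}.
\end{equation}
When there are no crossings, (\ref{eq:level}) holds with $k=0$ and a constant
$F_{\tau,Q}$.

\medskip\noindent{\it Step 6: all levels.}
For each $\tau\in\delta\mathbb{Z}\cap[-\kappa,\kappa]$, tile
$[0,1]\times(\R/\mathbb{Z})$ by translates of $Q'$. Let $F_\tau$ equal
$F_{\tau,Q}$ over each tile. Every point satisfies $|u_1-\tau|<14\delta$ for at most
$28$ levels, and for each level the doubled tiles have bounded overlap.
Hence $\sum_{\tau,Q}B(\tau,Q)\le C$. Since
$u_1=-\kappa+\delta\sum_\tau1\{u_1>\tau\}+O(\delta)$, (\ref{eq:level}) gives
\[
\Bigl\|u_1+\kappa-\delta\sum_\tau F_\tau\Bigr\|_1\le C\delta .
\]
Put $M=1/(\delta\ell^2h)$. There are at most $C/(\delta^2\ell^2)\le CM$ pairs
$(\tau,Q)$. By (\ref{eq:level}) they use at most $CM$ planes in all, each chosen
from $Ch^{-3}$ possibilities. The number of possible approximants is thus at
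most $\exp\{CM\log(1/\delta)\}$, which proves the proposition.

\subsubsection*{Proof of the upper bound in Theorem \ref{thm:dir} for $d=3$}

Let $\delta=(\log n/n)^{\adir}$. Take $\mathcal{N}$ from Proposition
\ref{prop:sheets}, and project the values of its members onto the ball of
radius $\kappa$. Then $\log|\mathcal{N}|\le Cn\delta^2$.

Under additive noise put $Y_i=Z_i$. Under Rician noise, let $\widetilde D$ be
the estimate of Theorem \ref{thm:steer} with $K=1$, computed from half of the
data. On the other half put
\[
Y_i=\widetilde D(X_i)+\Psi'(\widetilde D(X_i))^{+}\{Z_i-\Psi(\widetilde D(X_i))\}.
\]
The derivative $\Psi'$ is injective, and its pseudo-inverse is bounded on
$\mathcal{P}$. So, given $\widetilde D$, the $Y_i$ are sub-exponential and
$\E(Y_i|X_i)=D(X_i)+O(\|\widetilde D-D\|_\infty^2)$. Since $\beta\le1$, we have
$2/\adir\ge6+4/\alpha>2+3/\alpha=1/a_1$. The remainder is therefore $O(\delta)$
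with probability $1-O(n^{-2})$.

For a slope $p$, let $v_p$ be the unit vector along $(1,p)$. For
$|p|,|p'|\le\kappa$ put
\[
M(p,p')=(v_{p'}v_{p'}^T-v_pv_p^T)/|p-p'|,\qquad M(p,p)=0 .
\]
This matrix is bounded and changes sign when $p$ and $p'$ are exchanged. We
claim that, for $D\in\mathcal{K}$ with slope $u$,
\begin{equation}\label{eq:test}
\tr\{M(p,p')D\}\ge c|p-u|-C|p'-u| .
\end{equation}
Let $J(p)=|(\lambda_1\mbox{Id}-D)^{1/2}v_p|$, where $\lambda_1$ is the largest
eigenvalue of $D$. Then $J$ is Lipschitz, and $J(p)\asymp|p-u|$ by the
eigenvalue gap. The left side of (\ref{eq:test}) is
$\{J(p)^2-J(p')^2\}/|p-p'|$. If $|p-u|$ exceeds a large multiple of $|p'-u|$,
this is at least $c|p-u|$. Otherwise it is at least
$-C\{J(p)+J(p')\}\ge-C|p'-u|$, and (\ref{eq:test}) follows after enlarging $C$.

We now use a minimum distance selection in the manner of Yatracos (1985)
and Baraud \textit{et al.} (2017). For $g,g'\in\mathcal{N}$ let $\Delta(g,g')$ be
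the average of $\tr\{M(g(X_i),g'(X_i))Y_i\}$. Let $\widehat u$ minimize
$\max_{g'}\Delta(g,g')$ over $g\in\mathcal{N}$. By (\ref{eq:test}), Bernstein's
inequality and a union bound, with probability $1-O(1/n)$ all pairs satisfy
\[
\Delta(g,g')\ge c\|g-u\|_1-C\|g'-u\|_1-C\delta .
\]
Choose $g_*\in\mathcal{N}$ with $\|g_*-u\|_1\le C\delta$. For every $g'$ we have
$\Delta(g_*,g')=-\Delta(g',g_*)\le C\delta$. Hence $\Delta(\widehat u,g_*)\le C\delta$, and so
$\|\widehat u-u\|_1\le C\delta$.

\subsubsection*{Proof of the upper bound in Theorem \ref{thm:dir} for $d=2$}

Assume only (A2). Let $e=\gamma_1-\gamma_2$ be the difference of regular fibers
through $(t,y_1)$ and $(t,y_2)$, and suppose that $p=|e'(t)|>0$. Since
$[e']_\beta\le C$, we have $|e'|\ge p/2$ on an interval of half-length
$cp^{1/\beta}$ about $t$. Fibers that meet have equal slopes, so $e$ has no zero
in this interval. Hence $|y_1-y_2|\ge cp^{1+1/\beta}$. Thus $u$ is H\"older in $y$
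with exponent $\alpha'=\beta/(1+\beta)$. Moving along a fiber gives the same in
$t$, so $[u]_{\alpha'}\le C$.

Run the steered smoother with $\alpha'$ in place of $\alpha$. Step (iii) is a plain
average. The inclusions for $N$ in the proof of Lemma \ref{lem:pass} use only
the regularity of $u$, and they give $|u-u(x_0)|\le C\delta$ on $N$. Rotate each
$D(X_i)$ with $X_i\in N$ so that its slope is $u(x_0)$. This changes it by
$O(\delta)$. The rotated $2\times2$ tensors have common eigenvectors, so their
average lies in $\mathcal{K}$ and has slope $u(x_0)$. Since $U\circ\chi$ is
Lipschitz, the conclusion of Lemma \ref{lem:pass} holds for the new pilot.
That is all the iteration needs. The proof of Theorem \ref{thm:steer}, with
$K=\lceil\log\log n\rceil$, now gives the exponent
$(2+1/\alpha'+1/\beta)^{-1}=\adir$ in the sup-norm.

In both dimensions, $\adir>a$ follows directly from $\alpha(1+\beta)<\beta$.

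\subsection*{Lower bounds in Theorems \ref{thm:minimax} and \ref{thm:dir}}

Write $y=(y',y_m)$, where $y'$ is absent if $m=1$. Let $\theta>0$ be a small
constant and let $\delta\to0$. We use three choices of side lengths $\ell,w,h$,
with integer reciprocals, and of functions $\lambda(z)\in\R$ and
$s(z)\in\R^{m-1}$.
\begin{itemize}
\item[(a)] In either regime, with $\alpha'=\max\{\alpha,\beta/(1+\beta)\}$:
$\ell\asymp\delta^{1/\beta}$, $w=h\asymp\delta^{1/\alpha'}$, $\lambda=3$, $s=0$.
\item[(b)] In the rough regime: $\ell\asymp\delta^{1/\beta_*}$,
$w=h\asymp\delta^{1/\alpha}$, $\lambda(z)=3+\theta\delta\sin(2\pi z/h)$, $s=0$.
\item[(c)] In the rough regime with $d=3$: $\ell\asymp\delta^{1/\beta_*}$,
$w\asymp\delta\ell$, $h\asymp\delta^{1/\alpha}$, $\lambda=3$,
$s(z)=\theta\delta\sin(2\pi z/h)$.
\end{itemize}
Choice (b) bends a striped pattern, in the spirit of the lower bound of
Juditsky \textit{et al.} (2009). Choice (c) bends layers of fibers that slide
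over one another. In all three cases
\begin{equation}\label{eq:scales}
\ell^{1+\beta}\lesssim h\lesssim\min\{\ell,w\},\qquad
\ell^\beta\lesssim\delta\lesssim h^\alpha,\qquad |s|\,\ell\lesssim w .
\end{equation}

Tile $\Omega$ by cells of size $\ell\times w^{m-1}\times h$, and let $v$ be their
volume. Fix a smooth nonzero function $\varphi$ supported inside the unit cube,
and let $\varphi_j$ be its rescaling to the $j$-th cell. For $\omega_j\in\{0,1\}$ put
\[
G(t,y',z)=z+\theta\ell^{1+\beta}\sum_j\omega_j\varphi_j(t,y',z),\qquad
\gamma_{y',z}(t)=\bigl(y'+ts(z),\,G(t,y'+ts(z),z)\bigr).
\]
By (\ref{eq:scales}), $\partial_zG=1+O(\theta)$. So for each $t$ the map
$(y',z)\mapsto\gamma_{y',z}(t)$ is a diffeomorphism of the torus with Jacobian
$1+O(\theta)$. The curve through $(t,y',G(t,y',z))$ has slope
\[
u=\bigl(s(z),\ \partial_tG+s(z)\cdot\nabla_{y'}G\bigr).
\]
At this point define $D^\omega=\mbox{Id}+(\lambda(z)-1)v_uv_u^T$, where $v_u$ is the
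unit vector along $(1,u)$. Then $D^\omega$ takes values in $\mathcal{K}$, and the
curves are fibers of $D^\omega$.

In the variables $(t/\ell,y'/w,y_m/h)$, the map $(t,y',z)\mapsto(t,y',G)$ and its
inverse have uniformly bounded derivatives of each order. Hence
\[
D^\omega=\mbox{diag}(3,1,\ldots,1)+\theta\delta\,H^\omega(t/\ell,y'/w,y_m/h),
\]
where $H^\omega$ and its derivatives are uniformly bounded. This gives
$[D^\omega]_\alpha\le C\theta\delta h^{-\alpha}\le C\theta$. Along each curve, $\lambda$ and $s$ are
constant. The last component of $u$ is $\theta\ell^\beta$ times a bounded function
of $t/\ell$ with bounded derivatives, because $|s|\ell\lesssim w$. So the curves
are regular fibers for small $\theta$. Taking $(y',z)$ uniform gives (A3). Thus
$D^\omega\in\mathcal{F}$.

The map $(t,y',z)\mapsto(t,y',G)$ preserves each cell, so on cell $j$ the field
depends only on $\omega_j$. Changing $\omega_j$ changes the law of the sample by a
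Kullback--Leibler divergence of at most $C\theta^2n\delta^2v$. It also changes a
feature of the field by at least $c_\theta\delta$ in mean absolute value over the
cell. In (a) this feature is the last component of $u$, since
$\ell^\beta\asymp\delta$. In (b) it is the largest eigenvalue, and in (c) it is $u_1$.
In these two cases the change is
\[
\theta\delta\,\bigl|\sin(2\pi z/h)-
\sin\bigl(2\pi z/h+2\pi\theta\ell^{1+\beta}\varphi_j/h\bigr)\bigr|,
\]
and $\ell^{1+\beta}\asymp h$.

Choose $\delta$ with $n\delta^2v\asymp1$. Assouad's lemma (Tsybakov, 2009, Theorem
2.12) says that, when neighboring vertices of a hypercube have bounded
divergence, every estimator misclassifies a fixed fraction of the $\omega_j$
in expectation, for some $\omega$. The $L^1$ risk for the feature is therefore
at least $c\delta$. The volumes in the three cases are
\[
v\asymp\delta^{1/\beta+m/\alpha'},\qquad
v\asymp\delta^{1/\beta_*+m/\alpha},\qquad
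v\asymp\delta^{1+2/\beta_*+1/\alpha}.
\]
Each feature is a Lipschitz function of $D$. So (a) and (b) give the bound
$cn^{-a}$ of Theorem \ref{thm:minimax}, in the steerable and the rough regime
respectively. In the rough regime, (a) gives the lower bound of Theorem
\ref{thm:dir} for $d=2$, and (c) gives it for $d=3$.

For the sup-norm, use (a) with $n\delta^2v\asymp\log n$, and take $\omega=0$ together
with the $1/v\ge n^c$ vectors that have one nonzero entry. These fields are
$c_\theta\delta$-separated in the sup-norm. Their divergences from the field with
$\omega=0$ are at most $C\theta^2\log n\le\frac1{10}\log(1/v)$ for small $\theta$. Fano's
method (Tsybakov, 2009, Theorem 2.5) then gives risk at least $c\delta$. In the
steerable regime this is $c(\log n/n)^{\aor}$.

\section*{Reference}

\begin{enumerate}

\item Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for
estimation and model selection: $\rho$-estimation. \textit{Inventiones
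Mathematicae} {\bf 207}, 425-517.

\item Barron, A. R., Cohen, A., Dahmen, W. and DeVore, R. A. (2008).
Approximation and learning by greedy algorithms. \textit{Annals of
Statistics} {\bf 36}, 64-94.

\item Browder, F. E. (1960). On continuity of fixed points under
deformations of continuous mappings. \textit{Summa Brasiliensis
Mathematicae} {\bf 4}, 183-191.

\item Cabral, B. and Leedom, L. C. (1993). Imaging vector fields using line
integral convolution. \textit{Proceedings of SIGGRAPH '93}, 263-270.

\item Carmichael, O., Chen, J., Paul, D. and Peng, J. (2010). Geometric
kernel smoothing of tensor fields. arXiv:1011.6298.

\item Dafermos, C. M. (2006). Continuous solutions for balance laws.
\textit{Ricerche di Matematica} {\bf 55}, 79-91.

\item Dossal, C., Le Pennec, E. and Mallat, S. (2011). Bandlet image
estimation with model selection. \textit{Signal Processing} {\bf 91},
2743-2753.

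\item Hristache, M., Juditsky, A. and Spokoiny, V. (2001). Direct estimation
of the index coefficient in a single-index model. \textit{Annals of
Statistics} {\bf 29}, 595-623.

\item Juditsky, A. B., Lepski, O. V. and Tsybakov, A. B. (2009).
Nonparametric estimation of composite functions. \textit{Annals of
Statistics} {\bf 37}, 1360-1404.

\item Katz, N. H., {\L}aba, I. and Tao, T. (2000). An improved bound on the
Minkowski dimension of Besicovitch sets in $\R^3$. \textit{Annals of
Mathematics} {\bf 152}, 383-446.

\item Kerkyacharian, G., Lepski, O. and Picard, D. (2001). Nonlinear
estimation in anisotropic multi-index denoising. \textit{Probability Theory
and Related Fields} {\bf 121}, 137-170.

\item Koltchinskii, V., Sakhanenko, L. and Cai, S. (2007). Integral curves of
noisy vector fields and statistical problems in diffusion tensor imaging:
nonparametric kernel estimation and hypotheses testing. \textit{Annals of
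Statistics} {\bf 35}, 1576-1607.

\item Lov\'asz, L. (1975). On the ratio of optimal integral and fractional
covers. \textit{Discrete Mathematics} {\bf 13}, 383-390.

\item Rivest, R. L. (1987). Learning decision lists. \textit{Machine Learning}
{\bf 2}, 229-246.

\item Tabelow, K., Polzehl, J., Spokoiny, V. and Voss, H. U. (2008). Diffusion
tensor imaging: structural adaptive smoothing. \textit{NeuroImage} {\bf 39},
1763-1773.

\item Takeda, H., Farsiu, S. and Milanfar, P. (2007). Kernel regression for
image processing and reconstruction. \textit{IEEE Transactions on Image
Processing} {\bf 16}, 349-366.

\item Tsybakov, A. B. (2009). \textit{Introduction to Nonparametric
Estimation}. Springer.

\item Weickert, J. (1999). Coherence-enhancing diffusion filtering.
\textit{International Journal of Computer Vision} {\bf 31}, 111-127.

\item Wong, R. K. W., Lee, T. C. M., Paul, D. and Peng, J. (2016). Fiber
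direction estimation, smoothing and tracking in diffusion MRI.
\textit{Annals of Applied Statistics} {\bf 10}, 1137-1156.

\item Wu, Y. and Maggioni, M. (2026). The Manifold-Index Model: provably and
efficiently avoiding the statistical and computational curse of
dimensionality. arXiv:2611.20275.

\item Yatracos, Y. G. (1985). Rates of convergence of minimum distance
estimators and Kolmogorov's entropy. \textit{Annals of Statistics} {\bf 13},
768-774.

\end{enumerate}

\end{document}
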